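# The Price of Information in Black-Box Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner facing an unknown linear system pays a start-up cost exponential in the dimension. A learner that is handed a stabilizing controller does not. We ask what happens in between: how much of the cost can be removed by $s$ bits of arbitrary prior information?

For $d$-dimensional systems $x_{t+1}=Ax_t+u_t+w_t$ with $\|A\|\le\beta$ and adversarial disturbances, we determine the trade-off to leading order. For every integer $0\le r\le d$, keeping the state below $2\beta^r$ takes
$$\Big[\tfrac12\big(1-\tfrac rd\big)^2\big(1+\tfrac1{r+1}\big)+o(1)\Big]\,d^2\log_2\beta$$
bits, as $d$ and $\beta$ grow at any relative rate. The exponential cost therefore disappears at one half of the bits needed to write down $A$ to constant accuracy. Below this threshold, $\theta d^2\log_2\beta$ bits leave a start-up regret of $\beta^{2(1-\sqrt{2\theta}+o(1))d}$. The same threshold holds for well-conditioned underactuated systems with an unknown input matrix. Our controllers run in polynomial time, and the lower bounds apply to all randomized adaptive controllers.

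## 1 Introduction

Most regret bounds for unknown linear systems assume that a stabilizing controller is given. Chen and Hazan [1] removed this assumption at the price of an additive regret term exponential in the dimension. They also proved such a term necessary, even when the input matrix is the identity, and called it the price of information.

Their result does not say how much information is being paid for. Rounding the entries of $A$ gives a stabilizing controller in about $d^2\log\beta$ bits. In the other direction, the lower bound of [1] has failure probability $e^{-\Omega(d)}$, so a union bound extends it only to learners with $O(d)$ bits of prior knowledge.

We close this gap. An advisor sees the system, but not the disturbances, and sends the learner $s$ bits before the trajectory starts. The bits may encode anything. Equivalently, we ask for the smallest bank of control algorithms such that every system is handled well by one of them.

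### 1.1 Statement of results

| Source | Advice, in units of $d^2\log\beta$ | Peak of the state |
|---|---|---|
| [1], [2] | $0$ | between $2^{\Omega(d)}$ and $(\beta d)^{O(d)}$ |
| This paper | $\theta\in(0,\frac12)$ | $\beta^{(1-\sqrt{2\theta}+o(1))d}$, tight |
| This paper | $\frac12+\frac1{2(r+1)}+o(1)$, tight | $2\beta^r$, for fixed $r$ |
| Rounding $A$ | $1+o(1)$ | $2$ |

*Table 1: The trade-off for $\|A\|\le\beta$ and $B=I$.*

1. We determine the advice needed for each peak $2\beta^r$ (Theorem 1), and deduce the optimal exponent of the start-up regret (Corollary 2). One eighth of the bits of $A$ halves the exponent, and one half removes it. The second half only lowers the degree of a polynomial.

2. For well-conditioned controllable systems with unknown $B$, about $(\frac12+\varepsilon)d^2\log\beta$ bits describe a stabilizing linear controller with polynomial parameters (Theorem 3).

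3. We prove two lower bounds, one for the exponential range and one for the polynomial range (Theorems 9 and 10).

The saving of one half comes from aiming at a nearly nilpotent closed loop instead of a small one. The gains that achieve this form a long, thin set whose orientation the learner does not know. Hashing lets the advisor name a point of this set at a cost that depends only on its volume.

For the lower bounds, we charge the advice for each step at which the state grows less than the unknown dynamics would make it grow. A single trajectory gives the factor $\frac12(1-r/d)^2$. The factor $1+\frac1{r+1}$ comes from comparing several independent runs on the same system.

### 1.2 Related work

**Black-box control.** Following [1], Chen, Ghai, Hazan and Megretski [2] obtained $\ell_2$-gain $(\beta d)^{O(d)}$ for well-conditioned fully actuated systems. Hu, Wierman and Qu [3] reduce the transient when few modes are unstable. Ho [4] finds the exact minimax peak in dimension one. Each of these works fixes the prior knowledge, whereas we optimize over all prior knowledge of a given length.

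**Controller coverings.** Switching controllers use finite banks that cover an uncertainty set [5, 6, 7]. Preiss and Sukhatme [8] study the size of such banks for near-optimal LQR performance. For our class, the usual net of models has $\beta^{(1+o(1))d^2}$ elements. We show that roughly the square root of this number suffices for a subexponential peak, and is necessary even for banks of adaptive controllers.

**Information constraints.** Advice complexity comes from online algorithms [9], and a trade-off between information and regret for bandits appears in [10]. Data-rate theorems [11] count bits per step about the state of a known plant. Han, Kostina and Hassibi [12] study how the communication needed for online LQR grows with the horizon. We know of no earlier trade-off between prior bits and the start-up cost.

**Techniques.** The Gaussian instance and its reading as a matrix–vector query problem are from [1], which builds on [13]. Information-theoretic query bounds appear in [14]. Identification by growing pulses is also from [1]. Our upper bounds use a block form of Ackermann's deadbeat formula. Lemma 5 is a quantitative block version of the greedy idea behind Heymann's lemma [15] and online experiment design [16].

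The constant $\frac12$ has a random-matrix counterpart. By the eigenvalue density in [17], the probability that a real Gaussian matrix has spectral radius at most $\rho$ scales as $\rho^{d(d+1)/2}$ as $\rho\to0$.

## 2 Setting and Background

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^{d_u},\quad \|x_1\|\le1,\quad\|w_t\|\le1 .$$

We use two notions from [18]. A gain $K$ is *$(\kappa,\gamma)$ strongly stable* if $\|K\|\le\kappa$ and $\|H^{-1}(A+BK)H\|\le1-\gamma$ for some $H$ with $\|H\|\|H^{-1}\|\le\kappa$. A pair $(A,B)$ is *$(k,\kappa)$ strongly controllable* if $C_k=[B,AB,\dots,A^{k-1}B]$ satisfies $C_kC_k^\top\succeq\kappa^{-1}I$.

### 2.1 Notation

Logarithms are binary and matrix norms are spectral. In the upper bounds, $C$ and $O(\cdot)$ may depend on the parameters declared fixed, but never on $d$, $d_u$ or $\beta$. The value of $C$ may change between occurrences. Running time counts bit operations and arithmetic operations.

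To *pad* a plant is to replace it by $(A\oplus0,B\oplus I)$. The new coordinates start at zero and are simulated by the controller. A gain for the padded plant is thus a linear dynamic controller for the original one.

### 2.2 Control with advice

**Definition 1 (Advice scheme).** An *$s$-bit scheme* for a class of plants consists of at most $2^s$ causal, possibly randomized, control algorithms, and an assignment of one algorithm to each plant. It has *peak $P$* if $\sup_t\mathbb E\|x_t\|^2\le P^2$ for every plant, initial state and disturbance sequence.

Let $s(d,\beta,P)$ be the least $s$ that allows peak $P$ on the class $\{(A,I):\|A\|\le\beta\}$. The schemes in our peak bounds are deterministic, so they also handle adaptively chosen disturbances.

### 2.3 Regret given a stable gain

As in [1], the costs $c_t$ are adversarial and convex, vanish at zero, and have gradients bounded by $GD$ when $\|x\|,\|u\|\le D$. The system size is $\mathcal L=kd_u+d+G+\beta+\kappa$.

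Regret is measured against the $(\tilde\kappa,\tilde\gamma)$ strongly stable gains, where $\tilde\kappa\ge\beta$ and $1/\tilde\gamma$ are polynomial in $\mathcal L$. The notation $\tilde O$ indicates a high-probability bound with logarithmic factors omitted.

**Fact** ([19, Theorem 12], as applied in [1, Section 4.3]). Suppose the plant is $(k,\kappa)$ strongly controllable, $\|A\|,\|B\|\le\beta$, and the state has norm at most $W$. Given a $(\tilde\kappa,\tilde\gamma)$ strongly stable gain, an efficient algorithm attains regret $\tilde O(\mathrm{poly}(\mathcal L,\beta^k,\tilde\kappa,1/\tilde\gamma,W)\,T^{2/3})$.

## 3 Algorithm and Main Theorem

The algorithm learns $p$ directions of the plant by experiment and relies on the advice for the others.

> **Algorithm 1: Control with advice, for $B=I$**
>
> *Input:* integers $p<d$, $\ell$ and $g$, and the advice. Set $R=C\beta^{\ell+1}$.
>
> **Phase 1: Partial identification.** Play $u_t=R(3\beta)^te_t$ for $t=1,\dots,p$, and then $u_{p+1}=0$. Form matrices $\hat Z,\hat Y$ whose $t$-th columns, for $t\le p$, are
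> $$\frac{x_{t+1}}{R(3\beta)^t}\qquad\text{and}\qquad\frac{x_{t+2}-u_{t+1}}{R(3\beta)^t}.$$
>
> **Phase 2: Decoding.** Decode a gain $K_2$ on the remaining coordinates, padding included (Proposition 6). Let $J$ have the corresponding basis vectors as columns. Play $u_t=\hat Kx_t$, where
> $$\hat K=[-\hat Y,\ JK_2]\,[\hat Z,\ J]^{-1}.$$
>
> **Phase 3: Nonstochastic control** (used only for regret). Once $\|x_t\|\le C\beta^\ell$, run the algorithm of Section 2.3 with $\hat K$.

**Theorem 1.** As $\min(d,\beta)\to\infty$, uniformly over integers $0\le r\le d$,
$$\frac{s(d,\beta,2\beta^r)}{d^2\log\beta}=\frac12\Big(1-\frac rd\Big)^2\Big(1+\frac1{r+1}\Big)+o(1).$$
The upper bound is attained by deterministic controllers that run in polynomial time.

In particular, for any desired accuracy, $\beta$ may be a large constant while $d\to\infty$.

**Corollary 2.** Fix $\theta\in(0,\frac12)$ and a small $\varepsilon>0$, and put $\alpha=1-\sqrt{2\theta}$. For large $d$ and $\beta$, consider schemes with at most $\theta d^2\log\beta$ bits on the same class.

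1. Algorithm 1 attains regret $G\beta^{2(\alpha+\varepsilon)d}+\tilde O(\mathrm{poly}(\mathcal L)T^{2/3})$.
2. For every scheme there is a noiseless instance with costs $\|x\|^2+\|u\|^2$ on which, for $T\ge d$, the regret is at least $\beta^{2(\alpha-\varepsilon)d}$ with probability at least $1-2^{-d^2}$.

The threshold $\frac12$ requires neither full actuation nor knowledge of $B$.

**Theorem 3.** Fix $k,\kappa,\varepsilon$, and let $d\ge C$ and $\beta\ge1$. Suppose that $\|A\|\le\beta$, $\|B\|\le1$, and $(A/\beta,B)$ is $(k,\kappa)$ strongly controllable. There is a string of at most
$$\big(\tfrac12+\varepsilon\big)d^2\log\beta+Cd(d+d_u)$$
bits from which a fixed polynomial-time decoder computes a $(C\beta^C,\frac12)$ strongly stable gain for the plant padded by at most $\varepsilon d$ coordinates. This advice gives peak $C\beta^C$, and it allows regret $\tilde O(\mathrm{poly}(\mathcal L)T^{2/3})$.

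The degrees of the polynomials depend on the fixed parameters. The constant $\frac12$ is optimal for this class whenever $kd_u\ge d$ and $\kappa\ge4^k$; see Section 5.3.

## 4 Analysis Outline

We state the ingredients and derive the upper bounds from them. The ingredients are proved in Appendices A–C.

### 4.1 A short description of a gain

Let $n=\ell m$, and divide $\mathbb R^n$ into $\ell$ blocks of size $m$. Let $N$ send each block to the next and annihilate the last. Let $E\in\mathbb R^{n\times m}$ be the inclusion of the first block.

**Lemma 4.** Fix $\ell,g\ge1$. There is $\delta>0$ with the following property. Suppose that $g$ divides $m$, $\beta\ge1$, and $\|\bar N-N\|,\|\bar E-E\|\le\delta$. Then there are $K$ and $H$ with
$$\|K\|\le2,\qquad\|H\|\|H^{-1}\|\le C\beta^{\ell-1},\qquad\|H^{-1}\beta(\bar N+\bar EK)H\|\le\tfrac12 .$$
The matrix $K$ can be computed in polynomial time, without access to $\bar N$ or $\bar E$, from a string of length at most
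$$\psi(n)=\Big(\frac12+\frac1{2\ell}+\frac3g\Big)n^2\log\beta+Cn^2 .$$

In coordinates that depend on the plant, the $j$-th block of $K$ must be accurate to about $\beta^{-j}$. This accounts for $m^2(1+\dots+\ell)\log\beta$ bits. The point of the lemma is that these coordinates need not be transmitted.

### 4.2 Reducing a plant to a shift

**Definition 2 (Loop).** An *$(\ell,m)$-loop* for $(A,B)$ is a sequence of matrices with $m$ columns satisfying
$$X_{j+1}=AX_j+BU_j\quad(0\le j\le\ell),\qquad X_0=X_{\ell+1}=0 .$$
Write $X=[X_1,\dots,X_\ell]$ and $U=[U_1,\dots,U_\ell]$. The loop has *constant $C_0$* if $\|X\|,\|U\|,\|U_0\|\le C_0$ and $XX^\top\succeq C_0^{-2}I$.

A loop consists of $m$ closed trajectories that together span the state space. We need their total length $\ell m$ to be close to $d$.

**Lemma 5.** Let $(A,B)$ be $(k,\kappa)$ strongly controllable, with $\|A\|,\|B\|\le1$.

1. If $k=1$ and $\ell m\ge d$, there is an $(\ell,m)$-loop whose constant depends only on $\kappa$.
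2. If $qm\ge d$, there is a $(q+k^2+k,m)$-loop whose constant depends only on $q,k,\kappa$.

**Proposition 6.** Fix $\ell,g,C_0$. Suppose that $\|A\|\le\beta$, $\|B\|\le1$, and $(A/\beta,B)$ has an $(\ell,m)$-loop with constant $C_0$, where $g$ divides $m$. Then $\psi(n)+Cn(n+d_u)$ bits describe a gain of norm at most $C\beta$ for the plant padded to dimension $n=\ell m$.

The closed loop is similar to a matrix of norm at most $\frac12$, through a transformation of condition number at most $C\beta^{\ell-1}$. In particular, the peak is at most $C\beta^{\ell-1}$.

### 4.3 Partial identification

**Proposition 7.** Fix $\ell,g$, and let $\beta\ge2$. There is advice of length at most $\psi(d-p+\ell g)+Cd^2$ for which the gain $\hat K$ in Algorithm 1 is $(C\beta^\ell,\frac18)$ strongly stable. If Phase 2 runs forever, the peak is at most $C3^p\beta^{p+2\ell+2}$.

The subspace explored in Phase 1 depends on $A$. The advisor can predict it, because the pulses dominate the disturbances.

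### 4.4 Proofs of the upper bounds

*Theorem 1.* Fix a small $\varepsilon$ and let $g=\lceil1/\varepsilon\rceil$. There are three cases.

- If $r=0$, send $\hat A$ with $\|A-\hat A\|\le\frac12$ and play $-\hat Ax$. This takes $d^2(\log\beta+O(1))$ bits by Lemma 11, and has peak $2$.

- If $1\le r\le\varepsilon d$, take $\ell=\min(r+1,g)$, and let $m$ be the least multiple of $g$ with $\ell m\ge d$. Spend $O(d^2)$ bits on $\hat A$ with $\|A-\hat A\|\le\beta/C$, and cancel $\hat A$ by feedback. Lemma 5(1) and Proposition 6, applied to $A-\hat A$, give peak $C(\beta/C)^{\ell-1}\le\beta^r$.

- If $r>\varepsilon d$, use Proposition 7 with $\ell=g$ and $p=r-\lfloor\varepsilon d\rfloor$. Its peak is at most $\beta^r$ for large $d$ and $\beta$.

In each case, for large $d$ and $\beta$, the advice exceeds the claimed length by at most an absolute constant times $\varepsilon d^2\log\beta$. ∎

*Corollary 2(1).* Take $p=\lfloor(\alpha+\varepsilon/2)d\rfloor$, and take $\ell=g$ large enough that the advice in Proposition 7 fits the budget. Phases 1 and 2 last $O(d\log\beta)$ steps. During them, states and controls are at most $C3^p\beta^{p+2\ell+3}$. They therefore contribute at most $G\beta^{2(\alpha+\varepsilon)d}+\mathrm{poly}(\mathcal L)$ to the regret. Section 2.3 bounds the rest. ∎

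*Theorem 3.* Choose large constants $q$ and $g$. Let $m$ be the least multiple of $g$ with $qm\ge d$, and let $\ell=q+k^2+k$. Then
$$n=\ell m\le\Big(1+\frac{k^2+k}q\Big)d+\ell g .$$
Apply Lemma 5(2) and Proposition 6. Multiplying the state matrix by $\beta\ge1$ and padding both preserve strong controllability, with parameter $\max(\kappa,1)$. Section 2.3 therefore gives the regret bound. ∎

## 5 Lower Bounds on Control with Advice

In this section $B=I$, $\beta\ge2$, and all implied constants are absolute.

**The construction.** Let $A$ have independent $N(0,\beta^2/(9d))$ entries. For $d\ge3$, we have $\|A\|\le\beta$ with probability at least $\frac12$ [20]. Fix a control algorithm and run it one or more times on this matrix. The coins, initial states and disturbances are independent of $A$. Call the joint law $\mathbb Q$.

**Information model.** Reveal all coins, initial states and disturbances first. Then reveal the transitions one at a time. A transition from $x$ to $x'$ is a query for $Ax$. Let $\mathcal H$ be the information available before it, and let $h$ be the distance from $x$ to the span of all earlier queries.

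Under $\mathbb Q$, given $\mathcal H$, the restriction of $A$ to the orthogonal complement of the earlier queries is still Gaussian [1, Appendix D]. Hence $x'$ is conditionally Gaussian with covariance $\frac{\beta^2h^2}{9d}I$.

Let $\mathbb P$ be $\mathbb Q$ conditioned on an event $\mathcal E$. For each transition, let $D$ be the $\mathbb P$-expected relative entropy between the conditional laws of $x'$ given $\mathcal H$ under $\mathbb P$ and under $\mathbb Q$. The chain rule gives
$$\sum_{\text{transitions}}D\ \le\ \log\frac1{\mathbb Q(\mathcal E)}.\tag{1}$$
Expectations of trajectory quantities below are under $\mathbb P$.

**Lemma 8.** Let $p\ge1$ be an integer. Let $\{\Pi_j\}$ be mutually orthogonal, $\mathcal H$-measurable orthogonal projections, each of rank greater than $p$. If $\log h$ and $\log_+\|x'\|$ are integrable, then
$$D\ge p\sum_j\Big(\log\beta+\mathbb E\log h-\mathbb E\log\|\Pi_jx'\|-\tfrac12\log\tfrac dp-O(1)\Big).$$

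*Proof.* Let $z$ be a standard Gaussian vector of dimension greater than $p$. For any shift $y$, Anderson's inequality [21] gives
$$\mathbb E\|z+y\|^{-p}\le\frac{2^{-p/2}\sqrt\pi}{\Gamma((p+1)/2)}\le(C/p)^{p/2}.$$
Under $\mathbb Q$, the vectors $\Pi_jx'$ are conditionally independent. Conditionally on $\mathcal H$, apply the inequality $D(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu2^f$ to
$$f=-p\sum_j\log\frac{3\sqrt d\,\|\Pi_jx'\|}{\beta h}.$$
Averaging over $\mathcal H$ proves the claim. ∎

### 5.1 One run

**Theorem 9.** Let $0\le r\le d-3$ be an integer, and take $x_1=e_1$ and $w_t=0$. For every $s$-bit scheme there is $A$ with $\|A\|\le\beta$ such that
$$\Pr\Big[\max_{t\le d}\|x_t\|\le4d\beta^r\Big]\le2^{s+O(d^2)}\,\beta^{-(d-r-2)^2/2}.$$

*Proof.* Fix one algorithm in the scheme. Let $\mathcal E$ be the displayed event, and suppose $\mathbb Q(\mathcal E)>0$. Let $h_t$ be the distance from $x_t$ to the span of the earlier states, and put $a_t=\mathbb E\log h_t$.

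We have $a_1=0$ and $a_t\le\log(4d\beta^r)$. These numbers are finite: the conditional Gaussian law makes the negative part of $\log(h_{t+1}/h_t)$ integrable under $\mathbb Q$, and $d\mathbb P/d\mathbb Q$ is bounded.

Put $n=d-r-2$ and $p_t=\min(n,d-t-1)$. At step $t\le d-2$, apply Lemma 8 with $p=p_t$ and the projection onto $\mathrm{span}(x_1,\dots,x_t)^\perp$. By (1),
$$\log\frac1{\mathbb Q(\mathcal E)}\ge\sum_{t=1}^{d-2}p_t(\log\beta+a_t-a_{t+1})-O(d^2).$$
The weights sum to $nr+n(n+1)/2$, and they decrease from $p_1=n$ to $p_{d-1}=0$. Summation by parts gives
$$\sum_{t=1}^{d-2}p_t(a_{t+1}-a_t)=\sum_{t=1}^{d-2}(p_t-p_{t+1})a_{t+1}\le n\log(4d\beta^r).$$
Thus $\mathbb Q(\mathcal E)\le2^{O(d^2)}\beta^{-n^2/2}$. Sum this over the algorithms of the scheme, and average over the set $\{\|A\|\le\beta\}$, which has probability at least $\frac12$. ∎

### 5.2 Several runs

**Theorem 10.** For every $r\ge0$ and every integer $2\le m\le d/10$,
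$$\frac{s(d,\beta,2\beta^r)}{d^2\log\beta}\ge\frac12\Big(1+\frac1{r+1}\Big)-O\Big(\frac1m+\frac{\log m}{\log\beta}+\frac{m(r+1)}d\Big).$$

*Proof.* Draw the initial state and the disturbances independently and uniformly from the unit ball. Some algorithm of the scheme satisfies $\max_{t\le d}\mathbb E[\|x_t\|^2\mid A]\le4\beta^{2r}$ on a set of matrices of Gaussian measure at least $2^{-s-1}$. Let $\mathcal E$ be the event that $A$ lies in this set.

Run this algorithm $m$ times, for $n=\lfloor d/(m+1)\rfloor$ transitions each, with fresh coins and noise. Reveal the runs in order. Since $\mathcal E$ depends only on $A$, the runs are exchangeable under $\mathbb P$.

Write $x^i_t$ for the states of run $i$. Let $V_i$ be the span of the queries in the first $i$ runs. For $t\le n+1$, put
$$h_{i,t}=\operatorname{dist}\big(x^i_t,\ V_{i-1}+\mathrm{span}(x^i_1,\dots,x^i_{t-1})\big),\qquad a_{i,t}=\mathbb E\log h_{i,t}.$$

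**The range of scales.** We claim that
$$-O(\log m)\le a_{i,t}\le r\log\beta+1.\tag{2}$$
The upper bound is Jensen's inequality.

For the lower bound, the subspace in the definition of $h_{i,t}$ has codimension at least $n$. Also $x^i_t=y+w$, where $w$ is uniform in the ball and independent of both $y$ and the subspace. For a projection $\Pi$ of rank $n$, the variable $\|\Pi w\|^2$ has law $\mathrm{Beta}(\frac n2,\frac{d-n}2+1)$. Anderson's inequality therefore gives
$$\mathbb Eh_{i,t}^{-2}\le\frac d{n-2}=O(m),$$
and (2) follows. In particular, all queries are almost surely linearly independent.

**The cost of one transition.** Fix $i$ and $t\le n$. For $0\le j<i$, let
$$F_j=V_j+\mathrm{span}(x^i_1,\dots,x^i_t).$$
We choose $m$ mutually orthogonal projections of rank $n$, all known before the transition.

- For $1\le j<i$, let $\Pi_j$ project onto $F_j\cap F_{j-1}^\perp$. Then $\|\Pi_jx^i_{t+1}\|\le\operatorname{dist}(x^i_{t+1},F_{j-1})$. Exchanging runs $i$ and $j$ shows that this distance has the law of $h_{j,t+1}$.

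- For $i\le j\le m$, choose the ranges inside $F_{i-1}^\perp$, whose dimension is at least $(m+1-i)n$. Then $\|\Pi_jx^i_{t+1}\|\le h_{i,t+1}$.

In both cases,
$$\mathbb E\log\|\Pi_jx^i_{t+1}\|\le a_{\min(i,j),\,t+1}.\tag{3}$$

**Summing the costs.** Define
$$\lambda_i=\frac1{n\log\beta}\sum_{t=1}^na_{i,t},\qquad\delta=C\Big(\frac{\log m}{\log\beta}+\frac{m(r+1)}d\Big).$$
We may assume $\delta<\frac12$, since otherwise the theorem is trivial. By (2), the $\lambda_i$ lie in an interval of length $r+\delta$. Also by (2), replacing $a_{i,t}$ with $a_{i,t+1}$ changes $\lambda_i$ by at most $\delta/2$.

At every transition of run $i$, apply Lemma 8 with $p=n-1$, using only those $j$ for which $1+\lambda_i-\lambda_{\min(i,j)}>0$. Together with (1) and (3), this gives
$$\frac{s+1}{n(n-1)\log\beta}\ge\sum_{i,j=1}^m\big(1+\lambda_i-\lambda_{\min(i,j)}\big)_+-m^2\delta .$$
Terms with $j\ge i$ equal $1$. Terms with $j<i$ are at least $(1-|\lambda_i-\lambda_j|)_+$. The double sum is therefore at least
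$$\frac{m^2}2+\frac12\sum_{i,j}(1-|\lambda_i-\lambda_j|)_+ .$$
By Cauchy–Schwarz,
$$\sum_{i,j}(1-|\lambda_i-\lambda_j|)_+=\int\Big(\sum_i\mathbf 1_{[\lambda_i,\lambda_i+1]}\Big)^2\ge\frac{m^2}{r+1+\delta}.$$
Finally, $m^2n(n-1)\ge d^2(1-O(1/m+m/d))$, which completes the proof. ∎

### 5.3 Consequences

*Lower bound in Theorem 1.* For $r\le\sqrt d$, use Theorem 10 with $m=\lfloor\min(d^{1/4},\log\beta)\rfloor$. For $\sqrt d<r\le d-3$, Markov's inequality shows that peak $2\beta^r$ gives the event in Theorem 9 probability at least $\frac34$. Hence
$$s\ge\tfrac12(d-r-2)^2\log\beta-O(d^2).$$
For $r>d-3$, the claimed value is $o(1)$. ∎

*Corollary 2(2).* Apply Theorem 9 with $r=\lceil(\alpha-\varepsilon)d\rceil$. For large $d$ and $\beta$, its bound is at most $2^{O(d^2)}\beta^{-\varepsilon^2d^2/8}\le2^{-d^2}$. Outside that event the learner pays at least $16d^2\beta^{2r}$, while the gain $-A$ pays at most $1+\beta^2$. ∎

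*Optimality in Theorem 3.* Both lower bounds hold, with $c\beta$ in place of $\beta$, for any class containing
$$\{(A_0+A',B):\|A'\|\le c\beta\}.$$
Indeed, a controller for $(A',I)$ can apply the input $A_0x+Bu$.

Suppose $kd_u\ge d$. Let $B$ be a partial isometry onto the first $\min(d,d_u)$ coordinates, and let $A_0$ be $\beta/2$ times the shift by that many coordinates. The pair $(A_0/\beta,B)$ is $(k,4^{k-1})$ strongly controllable. For a small $c=c(k)$, the displayed set therefore lies in the class of Theorem 3 with $\kappa=4^k$.

## 6 Conclusion

To leading order, a stabilizing controller is worth $\frac12d^2\log\beta$ bits. Any fixed smaller fraction of $d^2\log\beta$ leaves an exponential start-up cost. For $B=I$, the exponent falls with the square root of the advice.

Three questions remain. Our decoders are efficient, but we do not know how to find the short advice efficiently. The square-root upper bound uses knowledge of $B$, and the curve below the threshold may differ when $B$ is unknown. Finally, our constants become exact only as $\beta$ grows, so the exact rate for a fixed $\beta>1$ is open.

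## A Proofs for Section 4.1

We begin with two standard coding facts.

**Lemma 11 (Rounding).** There is an absolute $c>0$ such that the following holds. Let $\nu=\max(q,n)$ and $0<\eta\le1$, and consider the grid $(c\eta/\sqrt\nu)\,\mathbb Z^{q\times n}$.

1. Rounding the entries of any matrix to adjacent grid values, independently and without bias, gives an error of norm at most $\eta$ with probability at least $\frac12$.
2. The spectral unit ball has volume at least $\frac12(2c/\sqrt\nu)^{qn}$.
3. Grid matrices of norm at most $2$ have distinct, efficiently decodable codewords of a common length $qn(\log(1/\eta)+O(1))$.

*Proof.* For small $c$, a matrix with independent centered entries bounded by $c/\sqrt\nu$ has norm at most $1$ with probability at least $\frac12$ [20, Theorem 4.4.5]. Applying this to the rounding errors gives (1). Applying it to uniform entries gives (2).

For (3), the integer coordinates satisfy $\sum z_{ij}^2\le4qn/(c\eta)^2$, so $\sum|z_{ij}|\le2qn/(c\eta)$. For each coordinate, write its sign, its lowest $\lceil\log(1/\eta)\rceil$ bits, and the remaining quotient in unary. The unary parts have total length $O(qn)$. Pad the result with zeros. ∎

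**Lemma 12 (Hashing).** Let $S_1,\dots,S_g\subseteq\{0,1\}^a$ each have density at least $2^{-b}$, and let $b'=\lceil b+\log2g\rceil$. Some string of length at most $2a+(g+1)b'$ determines one element of every $S_i$, through a polynomial-time decoder that does not know the sets.

*Proof.* A random affine Toeplitz map $\mathbb F_2^{b'}\to\mathbb F_2^a$ has uniform, pairwise independent values. It is described by fewer than $2a+b'$ bits.

The number of arguments mapped into $S_i$ has mean at least $2g$, and its variance is at most its mean. It is therefore zero with probability at most $1/(2g)$. Hence one map hits every $S_i$. Send this map and one argument for each set. ∎

**Proof of Lemma 4.**

*The good gains.* At $(\bar N,\bar E)=(N,E)$, the matrix $[\bar E,\bar N\bar E,\dots,\bar N^{\ell-1}\bar E]$ is the identity. For small $\delta$ it is therefore invertible. Let $Y$ be the last block row of its inverse. Let $\Gamma$ have block rows $Y\bar N^{\ell-1},\dots,Y\bar N,Y$, and put $K^*=-Y\bar N^\ell$.

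Since $Y\bar N^j\bar E$ is zero for $j<\ell-1$ and is the identity for $j=\ell-1$, we have
$$\Gamma\bar E=E,\qquad\Gamma(\bar N+\bar EK^*)=N\Gamma .$$
At $(N,E)$ these matrices are $\Gamma=I$ and $K^*=0$. A choice of $\delta$ depending only on $\ell$ thus ensures $\|\Gamma-I\|\le\frac12$ and $\|K^*\|\le1$.

Let $\tau=4\beta$, $\Lambda=\mathrm{diag}(I,\tau I,\dots,\tau^{\ell-1}I)$ and $H=\Gamma^{-1}\Lambda$. Consider the gains
$$K=K^*+Z(\tau\Lambda)^{-1}\Gamma,\qquad\|Z\|\le1.\tag{4}$$
Each has $\|K\|\le2$ and satisfies
$$H^{-1}\beta(\bar N+\bar EK)H=\tfrac14(N+EZ).$$
The right side has norm at most $\frac12$, and $\|H\|\|H^{-1}\|\le3\tau^{\ell-1}$. It remains to describe one gain of the form (4).

*Counting grid points.* Split the rows into $g$ groups of $q=m/g$. For group $i$, define
$$\mathcal T_i(\rho)=\{K_i^*+Z_i(\tau\Lambda)^{-1}\Gamma:\ \|Z_i\|\le\rho\}.$$
Stacking one element from each $\mathcal T_i(1/g)$ gives a gain of the form (4).

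We have $|\det\Gamma|\ge2^{-n}$ and $\det(\tau\Lambda)=\tau^{n(\ell+1)/2}$. Lemma 11(2) then gives
$$\operatorname{vol}\mathcal T_i\big(\tfrac1{2g}\big)\ge\frac12\Big(\frac{2c}{\sqrt n}\cdot\frac1{4g\,\tau^{(\ell+1)/2}}\Big)^{qn}.$$

Use the grid with $\eta=\tau^{-\ell}/(4g)$. Draw a uniform point of $\mathcal T_i(\frac1{2g})$ and round it at random. An error of norm at most $\eta$ changes $Z_i$ by at most $2\eta\tau^\ell=\frac1{2g}$. So the rounded point lies in $\mathcal T_i(1/g)$ with probability at least $\frac12$.

Each grid point can arise only from a cube of volume $(2c\eta/\sqrt n)^{qn}$. Hence $\mathcal T_i(1/g)$ contains at least $\frac14\tau^{qn(\ell-1)/2}$ grid points.

*Naming the points.* Let $S_i$ be the set of codewords of these points under Lemma 11(3). Lemma 12 applies with
$$a=qn\big(\ell\log\beta+O(1)\big),\qquad b'=qn\Big(\frac{\ell+1}2\log\beta+O(1)\Big).$$
Since $qn=n^2/(\ell g)$, the length $2a+(g+1)b'$ is at most $\psi(n)$. ∎

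## B Proofs for Section 4.2

The loop equations are equivalent to
$$BU_0=XE,\qquad AX+BU=XN.\tag{5}$$

**Proof of Lemma 5.** For part 1, take $X=[I_d,0]$, $U_0=B^\dagger XE$ and $U=B^\dagger(XN-AX)$. Here $\|B^\dagger\|\le\sqrt\kappa$.

For part 2, we construct the blocks greedily. Suppose that $\mathbf X=[X_1,\dots,X_j]$ is injective, and that $\mathbf X$, $\mathbf X^\dagger$ and the controls used so far have norm at most $C$. We start from $j=0$. Let $\Pi$ project onto the orthogonal complement of the range of $\mathbf X$. We show how to add a block whenever $d-jm\ge km$.

*There are $m$ new directions.* Put $W=\Pi[AX_j,B]$, and let $\sigma$ be its $m$-th largest singular value. For $i<j$ we have $\Pi AX_i=-\Pi BU_i$. Since $I-\Pi=\mathbf X\mathbf X^\dagger$, it follows that $\Pi A(I-\Pi)=WD$ for some $D$ with $\|D\|\le C$.

Iterating the identity
$$\Pi A^iB=\Pi A\,(\Pi A^{i-1}B)+WDA^{i-1}B$$
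gives $\Pi C_k=\sum_{i<k}(\Pi A)^iWD_i$ with $\|D_i\|\le C$. Replace $W$ by its best approximation of rank $m-1$. This shows that $\Pi C_k$ is within $C\sigma$ of a matrix of rank at most $k(m-1)$.

Strong controllability gives $\Pi C_k$ at least $km$ singular values of size $\kappa^{-1/2}$ or more. Hence $\sigma\ge1/C$.

*One input reaches them.* Let $B'$ be the part of the singular value decomposition of $\Pi B$ with singular values at least $\sigma/2$. Let $\rho$ be its rank, and let $\Pi'$ project onto its range. Put $M=(\Pi-\Pi')AX_j$.

The matrix $W$ differs from $[M,0]$ by a matrix of rank at most $\rho$ plus a matrix of norm at most $\sigma/2$. Thus, if $\rho<m$, the matrix $M$ has at least $m-\rho$ singular values of size $\sigma/2$ or more.

Let $O$ map the bottom $\min(\rho,m)$ right singular directions of $M$ isometrically into the range of $B'$, and vanish on their complement. Set
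$$U_j=B'^\dagger(O-\Pi'AX_j).$$
Then $\|U_j\|\le C$ and $\Pi X_{j+1}=M+O$. The two summands have orthogonal ranges, so
$$(\Pi X_{j+1})^\top\Pi X_{j+1}=M^\top M+O^\top O\succeq\min(1,\sigma^2/4)\,I .$$
The induction hypothesis now holds for $j+1$, with a larger constant. There are at most $q$ such steps.

*Closing the loop.* When the process stops, $\Pi$ has rank less than $km$. Arrange an orthonormal basis of its range into $k$ matrices with $m$ columns, adding zero columns if needed. By strong controllability, we can steer to each of these matrices in turn, and finally to zero. Each target takes $k$ steps and controls of norm at most $C$.

Append zero blocks to reach length $q+k^2+k$. The resulting loop satisfies $XX^\top\succeq\mathbf X\mathbf X^\top+\Pi\succeq C^{-2}I$. ∎

**Proof of Proposition 6.** Let the rows of $X_\perp$ be an orthonormal basis of $\ker X$. Define $\tilde A=(A/\beta)\oplus0$, $\tilde B=B\oplus I$, and
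$$\tilde X=\begin{pmatrix}X\\X_\perp\end{pmatrix},\qquad\tilde U=\begin{pmatrix}U\\X_\perp N\end{pmatrix},\qquad\tilde U_0=\begin{pmatrix}U_0\\X_\perp E\end{pmatrix}.$$
These matrices satisfy (5). The matrix $\tilde X$ is square, with $\|\tilde X\|,\|\tilde X^{-1}\|\le C$.

The advisor first sends approximations $\hat X,\hat U,\hat U_0$ of these three matrices, to a small constant accuracy. By Lemma 11 this takes $Cn(n+d_u)$ bits. The accuracy can be chosen so that
$$\bar N=\hat X^{-1}(\tilde A\hat X+\tilde B\hat U),\qquad\bar E=\hat X^{-1}\tilde B\hat U_0$$
are within $\delta$ of $N$ and $E$. The advisor then sends the matrix $K$ of Lemma 4.

The decoder outputs $\tilde K=\beta(\hat U+\hat U_0K)\hat X^{-1}$, which has norm at most $C\beta$. The closed loop is
$$\beta\tilde A+\tilde B\tilde K=\hat X\,\beta(\bar N+\bar EK)\,\hat X^{-1},$$
so $\hat XH$ is the required transformation. The $t$-th power of the closed loop has norm at most $C\beta^{\ell-1}2^{-t}$. Summing over $t$ bounds the peak. ∎

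## C Proofs for Section 4.3

**Proof of Proposition 7.** Pad the plant by fewer than $\ell g$ coordinates, so that the number of coordinates after the first $p$ is a multiple of $\ell g$.

*The explored subspace.* Let $J_0=[e_1,\dots,e_p]$. Let $S$ be the $p\times p$ shift with $Se_1=0$ and $Se_t=e_{t-1}$ for $t>1$. With zero initial state and no disturbances, Phase 1 would produce
$$Z=\sum_{j\ge0}\Big(\frac A{3\beta}\Big)^jJ_0S^j,\qquad\|Z-J_0\|\le\tfrac12 .$$
The initial state and the disturbances change $x_{t+1}$ by at most $(t+1)\beta^t$. Since $\sum_{t\ge1}(t+1)^29^{-t}<1$, we obtain
$$\|\hat Z-Z\|\le1/R,\qquad\|\hat Y-AZ\|\le(\beta+1)/R.\tag{6}$$

*The advice.* Put $\Gamma=[Z,J]$ and $A'=\Gamma^{-1}A\Gamma$. These depend only on $A$, and they satisfy $\|\Gamma-I\|\le\frac12$ and $\|A'\|\le3\beta$.

Let $A'_{22}$ be the diagonal block of $A'$ on the coordinates after the first $p$. Apply Lemma 5(1) and Proposition 6 to $(A'_{22},I)$, with norm bound $3\beta$. They give a gain $K_2$, described within the stated budget, such that
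$$\|K_2\|\le C\beta,\qquad\|(A'_{22}+K_2)^t\|\le C\beta^{\ell-1}2^{-t}.$$

*Stability.* The ideal gain $K=[-AZ,\ JK_2]\,\Gamma^{-1}$ satisfies
$$\Gamma^{-1}(A+K)\Gamma=\begin{pmatrix}0&A'_{12}\\0&A'_{22}+K_2\end{pmatrix}.$$
Hence $F=A+K$ obeys $\|F^t\|\le C\beta^\ell2^{-t}$. The matrix $Q=\sum_{t\ge0}(16/9)^t(F^t)^\top F^t$ therefore satisfies
$$I\preceq Q\preceq C\beta^{2\ell}I,\qquad\|Q^{1/2}FQ^{-1/2}\|\le\tfrac34 .$$

By (6), $\|\hat K-K\|\le C\beta/R$. If the constant in $R=C\beta^{\ell+1}$ is large enough, then $\|Q^{1/2}(A+\hat K)Q^{-1/2}\|\le\frac78$. Since also $\|\hat K\|\le C\beta$, the gain $\hat K$ is $(C\beta^\ell,\frac18)$ strongly stable.

*The peak.* Up to time $p+2$, all states have norm at most $CR(3\beta)^{p+1}$. Afterwards,
$$\|x_{p+2+t}\|\le C\beta^\ell\big((7/8)^t\|x_{p+2}\|+8\big).$$
This gives the peak $C3^p\beta^{p+2\ell+2}$. It also shows that the state falls below $C\beta^\ell$ within $O(d\log\beta)$ steps. ∎
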